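\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\QF}{\mathcal P}
\newcommand{\U}{\mathcal U}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{An elementary proof of the optimality conditions\\ for diffusive mean field control with positive density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the first order optimality conditions of Albi, Choi, Fornasier and Kalise for the control of a nonlocal Fokker--Planck equation in a smooth bounded domain with zero flux at the boundary. The interaction kernel is bounded, the control cost is $C^1$ with a gradient of at most linear growth, and no bound on the control is active. The optimal density is assumed to stay away from zero after any positive time. We perturb the density and its flux explicitly, and we define the multiplier by an integral in time. The proof uses no multiplier theorem, implicit function theorem or convex duality, and it solves no parabolic or elliptic problem. An example shows that the function spaces in the original statement need two corrections, which we make.
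\end{abstract}

\section{Introduction}

Many models of opinion formation and collective motion describe agents who attract or repel each other in pairs and are subject to noise. When the agents are numerous, one follows their density $\mu$ in a region $\om\subset\R^d$. An external authority who adds a velocity field $f$ then faces the equation
\begin{equation}\label{state}
\partial_t\mu+\nabla\cdot\big((\QF[\mu]+f)\mu\big)=\sigma\Delta\mu,
\qquad
\QF[\mu](x)=\int_\om P(x,y)(y-x)\mu(y)\,dy.
\end{equation}
To gather the population near a target $x_d$ at moderate expense, it minimizes
\begin{equation}\label{cost}
J(\mu,f)=\int_0^T\!\!\int_\om\Big(\frac12|x-x_d|^2+\gamma\Psi(f)\Big)\mu\,dx\,dt .
\end{equation}
We refer to \cite{BFY,FS} for the origin of such problems.

Albi, Choi, Fornasier and Kalise \cite{ACFK} built a hierarchy of controls for \eqref{state}--\eqref{cost}. At its top is the optimal control, which they compute from a forward--backward system. Their main result on this system, \cite[Theorem 3.2]{ACFK}, states that a minimizer whose density is bounded away from zero has a Lagrange multiplier. This is the theorem that we prove. We neither use nor revisit their existence theorems or their Boltzmann limit.

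The proof in \cite{ACFK} applies the Lagrange multiplier theorem in Banach spaces. It checks surjectivity by solving a linearized nonlocal parabolic equation and, with a Galerkin scheme, a Poisson equation. Related problems have been treated by other methods. For a local equation with controls depending on time, Aronna and Tr\"oltzsch \cite{AT} establish well-posedness, differentiate the control-to-state map by the implicit function theorem, and solve the adjoint equation; see \cite{FG} for controls depending also on space. For potential mean field games on the torus, Briani and Cardaliaguet \cite[Proposition 3.1]{BC} combine Fenchel--Rockafellar duality with the solution of a Hamilton--Jacobi equation. The optimality system with a nonlocal drift is itself solved, on the torus, in \cite{CPV}.

The positivity assumption makes these tools unnecessary. Where $\mu>0$, the control is an explicit function of the density and the flux, and these two are linked only by a continuity equation. So competitors can be written down, and the multiplier can be read off from the first variation along them.

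The use of density and flux as unknowns is due to Benamou and Brenier \cite{BB}. The closest argument known to us is in the proof of \cite[Theorem 4.3]{BC}. There, linear variations of this kind, vanishing near the initial time, give second order conditions once a smooth multiplier is available. We use such variations to produce the multiplier, in the weak setting of \cite{ACFK}. Integrating in time before testing is the classical device of du Bois-Reymond, and the identification of the multiplier resembles that of the pressure in an incompressible fluid \cite{Te}.

Section \ref{sec:problem} fixes the setting. Section \ref{sec:opt} contains the theorem and its proof. Our statement differs from the printed one in two respects: the multiplier takes values in $H^1(\om)$ rather than $H^1_0(\om)$, and variations of the state vanish at $t=0$. As in the proof in \cite{ACFK}, no inequality constraint on the control is taken into account. Section \ref{sec:example} shows that all three points are necessary.

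\section{The mean field optimal control problem}\label{sec:problem}

Let $\om\subset\R^d$ be open, bounded and smooth, let $T,\sigma,\gamma>0$ and $x_d\in\R^d$, and put $\om_T=\om\times(0,T)$. Throughout, we assume
\begin{equation}\label{hyp}
P\in L^\infty(\om^2),\qquad 0\le\mu_0\in L^2(\om),\qquad
\Psi\in C^1(\R^d),\quad |\nabla\Psi(z)|\le C(1+|z|).
\end{equation}
These conditions cover the differentiable convex costs allowed in \cite[Section 2.2]{ACFK}. We do not need convexity.

Write $H^1=H^1(\om)$, and let $\la\cdot,\cdot\ra$ be the pairing between $(H^1)'$ and $H^1$ that extends the scalar product of $L^2(\om)$. The spaces of states and controls are
\[
V=\{\mu\in L^2(0,T;H^1):\partial_t\mu\in L^2(0,T;(H^1)')\},
\qquad \U=L^2(0,T;L^\infty(\om;\R^d)).
\]
Here $\U$ consists of the measurable fields on $\om_T$ with $\int_0^T\|f(t)\|_{L^\infty}^2\,dt<\infty$. Its closed ball of radius $M$ is denoted by $Q_M$. We use three textbook facts.
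\begin{itemize}
\item[(a)] $V$ embeds continuously in $C([0,T];L^2(\om))$ \cite[Chapter 1, Theorem 3.1]{LM}.
\item[(b)] A distribution on $\om$ whose gradient is in $L^2$ belongs to $H^1$ \cite[Chapter I, Proposition 1.2]{Te}.
\item[(c)] $C^\infty(\overline\om)$ is dense in $H^1$, and those of its elements that vanish on $\partial\om$ lie in $H^1_0(\om)$ \cite[Chapter 1]{LM}.
\end{itemize}
We set $V_0=\{\nu\in V:\nu(0)=0\}$, and we note that $\|\QF[\nu]\|_{L^\infty}\le C\|\nu\|_{L^2}$.

Introduce the flux $F(\mu,f)=(\QF[\mu]+f)\mu-\sigma\nabla\mu$ and the constraint
\[
G(\mu,f)(\psi)=-\int_0^T\la\partial_t\mu,\psi\ra\,dt+\int_{\om_T}F(\mu,f)\cdot\nabla\psi\,dx\,dt,
\qquad \psi\in L^2(0,T;H^1).
\]
This is the expression used in \cite{ACFK}, with the time derivative placed on $\mu$. The equation $G(\mu,f)=0$ is the weak form of \eqref{state} with zero flux through $\partial\om$, as in \cite[Definition 2.3]{ACFK}.

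\begin{defn}
A pair $(\mu,f)\in V\times\U$ is \emph{admissible} if $\mu\ge0$, $\mu(0)=\mu_0$ and $G(\mu,f)=0$. It is a \emph{local minimizer} if it is admissible and minimizes $J$ among the admissible pairs in some neighbourhood in $V\times\U$.
\end{defn}

This includes every minimizer over controls in $L^2(\om_T)$ whose control lies in some $Q_M$, which is the situation considered in \cite[Section 3.2]{ACFK}. It also includes every minimizer over $Q_M$ with $\|f\|_\U<M$.

\section{First order optimality conditions}\label{sec:opt}

\subsection{Formal derivation}

Fix an admissible pair $(\mu,f)$, and put
\begin{equation}\label{notation}
\begin{gathered}
b=\QF[\mu]+f,\qquad p=\gamma\nabla\Psi(f),\qquad h=\tfrac12|x-x_d|^2+\gamma\Psi(f),\\
L\nu=b\nu+\mu\QF[\nu]-\sigma\nabla\nu .
\end{gathered}
\end{equation}
Thus $L$ is the derivative of the flux with respect to the density. The partial derivatives of $G$ and $J$ are
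\begin{align*}
G'_\mu(\mu,f)(\nu,\psi)&=-\int_0^T\la\partial_t\nu,\psi\ra\,dt+\int_{\om_T}L\nu\cdot\nabla\psi,
& J'_\mu(\mu,f)(\nu)&=\int_{\om_T}h\nu,\\
G'_f(\mu,f)(g,\psi)&=\int_{\om_T}\mu\,g\cdot\nabla\psi,
& J'_f(\mu,f)(g)&=\int_{\om_T}\mu\,g\cdot p .
\end{align*}
Equating $G'$ with $J'$ and integrating by parts leads to $\nabla\psi=\gamma\nabla\Psi(f)$ and
\begin{equation}\label{adjoint}
\partial_t\psi+\sigma\Delta\psi+f\cdot\nabla\psi
+\int_\om\big(P(x,y)\nabla\psi(x)-P(y,x)\nabla\psi(y)\big)\cdot(y-x)\mu(y)\,dy=h,
\end{equation}
with $\psi(T)=0$ and $\partial_n\psi=0$ on $\partial\om$. The signs are those of the identities in \cite[Theorem 3.2]{ACFK}.

Observe that \eqref{adjoint} involves $\psi$ only through $\partial_t\psi$ and $\nabla\psi$. Once $\nabla\psi$ is replaced by the known field $p$, the equation gives $\partial_t\psi$ explicitly. We shall take this as the definition of $\psi$. What remains is to show that its gradient really is $p$.

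\subsection{Rigorous derivation}

\begin{thm}\label{main}
Assume \eqref{hyp}, and let $(\mu^*,f^*)$ be a local minimizer such that
\begin{equation}\label{pos}
\operatorname*{ess\,inf}_{\om\times(\tau,T)}\mu^*>0\qquad\text{for every }\tau\in(0,T).
\end{equation}
Then there is a unique $\psi^*\in L^2(0,T;H^1)$ with
\begin{equation}\label{foc}
\begin{aligned}
G'_\mu(\mu^*,f^*)(\nu,\psi^*)&=J'_\mu(\mu^*,f^*)(\nu)&&\text{for all }\nu\in V_0,\\
G'_f(\mu^*,f^*)(g,\psi^*)&=J'_f(\mu^*,f^*)(g)&&\text{for all }g\in L^2(\om_T;\R^d).
\end{aligned}
\end{equation}
Moreover, $\psi^*\in W^{1,1}(0,T;(H^1)')$, $\psi^*(T)=0$, and $\nabla\psi^*=\gamma\nabla\Psi(f^*)$ a.e.\ in $\om_T$.
\end{thm}

Condition \eqref{pos} follows from the hypothesis $\mu^*\ge\mu_\ell>0$ of \cite{ACFK}. It is weaker, since it allows $\mu_0$ to vanish on part of $\om$.

Let $X$ be the space of fields $\xi\in C^\infty(\overline\om;\R^d)$ that vanish on $\partial\om$. We first record how to recognize a gradient by testing against $X$.

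\begin{lem}\label{lem}
Suppose that $\Lambda\in(H^1)'$ and $q\in L^2(\om;\R^d)$ satisfy
\[
\la\Lambda,\nabla\cdot\xi\ra=-\int_\om q\cdot\xi\,dx\qquad\text{for all }\xi\in X.
\]
Then $\Lambda$ is a function $u\in H^1$, with $\nabla u=q$ and $\|u\|_{H^1}\le\|\Lambda\|_{(H^1)'}+\|q\|_{L^2}$.
\end{lem}

\begin{proof}
The restriction of $\Lambda$ to $C_c^\infty(\om)$ is a distribution with gradient $q$. By (b), it is a function $u\in H^1$. The functional $\Lambda-u$ vanishes on $H^1_0(\om)$ and, by Green's formula, on $\nabla\cdot\xi$ for every $\xi\in X$.

Choose $\rho\in C^\infty(\overline\om)$ equal to the distance from $\partial\om$ near $\partial\om$. For $\varphi\in C^\infty(\overline\om)$, the field $\xi=\varphi\rho\nabla\rho$ belongs to $X$, and $\nabla\cdot\xi=\varphi$ on $\partial\om$. Hence $\varphi-\nabla\cdot\xi\in H^1_0(\om)$, so $\Lambda-u$ vanishes on $\varphi$. By (c), $\Lambda=u$. The bound follows from $\|u\|_{H^1}^2=\la\Lambda,u\ra+\int_\om q\cdot\nabla u\,dx$.
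\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We drop the stars and use the notation \eqref{notation}. The function $\beta(t)=1+\|f(t)\|_{L^\infty}$ is in $L^2(0,T)$. By \eqref{hyp} and (a), we have $|b|+|p|\le C\beta$ and $|h|\le C\beta^2$.

\medskip\noindent$\bullet$ \textbf{The multiplier.}
For a.e.\ $t$ and for $\varphi\in H^1$, set
\[
\la\ell(t),\varphi\ra=\int_\om(h\varphi-p\cdot L\varphi)\,dx,
\qquad\text{so that}\quad
|\la\ell(t),\varphi\ra|\le C\beta^2\|\varphi\|_{L^2}+C\beta\|\nabla\varphi\|_{L^2}.
\]
Then $\ell\in L^1(0,T;(H^1)')$, and $\nu\mapsto\int_0^T\la\ell,\nu\ra\,dt$ is continuous on $V$ by (a). Define
\begin{equation}\label{psi}
\psi(t)=-\int_t^T\ell(s)\,ds .
\end{equation}
Thus $\psi\in W^{1,1}(0,T;(H^1)')$ and $\psi(T)=0$. An integration by parts in time gives
\begin{equation}\label{parts}
-\int_0^T\la\psi,\partial_t\nu\ra\,dt=\int_{\om_T}(h\nu-p\cdot L\nu)
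\qquad\text{for }\nu\in C^1([0,T];H^1)\text{ with }\nu(0)=0 .
\end{equation}

\medskip\noindent$\bullet$ \textbf{The competitors.}
Take $\xi\in X$ and $\alpha\in C_c^\infty(0,T)$, and put
\[
\nu(x,t)=-\Big(\int_0^t\alpha(s)\,ds\Big)\nabla\cdot\xi(x),\qquad w(x,t)=\alpha(t)\xi(x).
\]
Then $\partial_t\nu+\nabla\cdot w=0$ and $w=0$ on $\partial\om$. Both $\nu$ and $w$ vanish for $t\le\tau$, for some $\tau>0$. Define
\begin{equation}\label{comp}
\mu_\eps=\mu+\eps\nu,\qquad
f_\eps=f-\eps\QF[\nu]+\frac{\eps r}{\mu_\eps},\qquad
\text{where } r=w+\sigma\nabla\nu-b\nu .
\end{equation}
For small $|\eps|$, condition \eqref{pos} gives $\mu/2\le\mu_\eps\le2\mu$ and $|r|/\mu_\eps\le C\beta$. Therefore
\[
\partial_\eps f_\eps=-\QF[\nu]+\frac{r\mu}{\mu_\eps^2}\qquad\text{satisfies}\qquad|\partial_\eps f_\eps|\le C\beta,
\]
and $(\mu_\eps,f_\eps)\to(\mu,f)$ in $V\times\U$ as $\eps\to0$. The new flux is
\[
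F(\mu_\eps,f_\eps)=b\mu_\eps+\eps r-\sigma\nabla\mu_\eps=F(\mu,f)+\eps w .
\]
By Green's formula, $G(\mu_\eps,f_\eps)=G(\mu,f)=0$. So $(\mu_\eps,f_\eps)$ is admissible, and $\eps\mapsto J(\mu_\eps,f_\eps)$ has a local minimum at $0$.

The $\eps$-derivative of the integrand of $J(\mu_\eps,f_\eps)$ is bounded by $C\beta^2(1+\mu)\in L^1(\om_T)$. We may thus differentiate under the integral sign. Since $\mu\,\partial_\eps f_\eps|_{\eps=0}=r-\mu\QF[\nu]=w-L\nu$, we obtain
\[
0=\int_{\om_T}\big(h\nu+p\cdot(w-L\nu)\big)
=\int_0^T\alpha(t)\Big(\la\psi(t),\nabla\cdot\xi\ra+\int_\om p\cdot\xi\,dx\Big)dt,
\]
where the second equality is \eqref{parts}.

\medskip\noindent$\bullet$ \textbf{Conclusion.}
As $\alpha$ is arbitrary, the last bracket vanishes for a.e.\ $t$. The exceptional set can be chosen independently of $\xi$, because $X$ is separable in the $C^2$ norm. Lemma \ref{lem} now gives, for a.e.\ $t$,
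\[
\psi(t)\in H^1,\qquad\nabla\psi(t)=p(t),\qquad\|\psi(t)\|_{H^1}\le C\beta(t).
\]
Since $\psi$ is continuous into $(H^1)'$, it is weakly measurable, hence measurable, into $H^1$. Thus $\psi\in L^2(0,T;H^1)$.

The equality $\nabla\psi=p$ is the second identity in \eqref{foc}; note that $\mu p\in L^2(\om_T)$. It also turns \eqref{parts} into the first identity, for $\nu\in C^1([0,T];H^1)$ with $\nu(0)=0$. Such $\nu$ are dense in $V_0$: extend by zero to $t<0$ and mollify in time with a kernel supported in $(0,\delta)$. Both sides of the identity are continuous on $V$, so it holds on all of $V_0$.

Finally, let $\chi$ be the difference of two multipliers. The second identity and $\mu>0$ give $\nabla\chi=0$. The first, with $\nu(t)=\int_0^t\chi\,ds$, then gives $\int_{\om_T}\chi^2=0$.
\end{proof}

\subsection{On the form of the statement}\label{sec:example}

In \cite[Theorem 3.2]{ACFK}, the multiplier is placed in $L^2(0,T;H^1_0(\om))$, the first identity is asserted for all $\nu\in V$, and $f^*$ is taken in $Q_M$. The following example, which plays no part in the proof above, explains our formulation.

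Let $P=0$ and $\Psi(z)=|z|^2/2$. Let $\mu_0$ be a positive constant, and take $x_d\notin\overline\om$. Suppose that an admissible pair $(\mu,f)$ with $\mu>0$ satisfies \eqref{foc} for some $\psi$. Then $\nabla\psi=\gamma f$. For any admissible $(\tilde\mu,\tilde f)$, the choice $\nu=\tilde\mu-\mu$ yields
\begin{equation}\label{square}
J(\tilde\mu,\tilde f)-J(\mu,f)=\frac\gamma2\int_{\om_T}|\tilde f-f|^2\,\tilde\mu .
\end{equation}
So $(\mu,f)$ is a global minimizer, and any two such pairs have the same control.

The classical Hopf--Cole substitution provides such a pair. With $\kappa=|x-x_d|^2/(4\sigma\gamma)$, let $u$ and $v$ be the classical solutions of the Neumann problems
\[
\partial_tu+\sigma\Delta u=\kappa u,\quad u(T)=1,
\qquad\qquad
\partial_tv-\sigma\Delta v=-\kappa v,\quad v(0)=\mu_0/u(0).
\]
By the maximum principle, $u$ and $v$ are bounded below by positive constants, and $u<1$ on $\overline\om\times[0,T)$. Put
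\[
\mu^*=uv,\qquad\psi^*=2\sigma\gamma\log u,\qquad f^*=\nabla\psi^*/\gamma .
\]
The flux equals $\sigma(v\nabla u-u\nabla v)$, so $(\mu^*,f^*)$ is admissible. Also,
\[
\partial_t\psi^*+\sigma\Delta\psi^*+\frac{|\nabla\psi^*|^2}{2\gamma}=\frac12|x-x_d|^2,\qquad \partial_n\psi^*=0,\qquad\psi^*(T)=0,
\]
which gives \eqref{foc} and shows that $f^*\ne0$. Thus $(\mu^*,f^*)$ is a global minimizer with bounded control and $\inf\mu^*>0$. We draw three conclusions.
\begin{itemize}
\item[(i)] The unique multiplier is negative on $\partial\om\times[0,T)$. Hence $H^1$ cannot be replaced by $H^1_0(\om)$.
\item[(ii)] For every $\psi$ we have $G'_\mu(\mu^*,f^*)(\mu^*,\psi)=G(\mu^*,f^*)(\psi)=0$, while $J'_\mu(\mu^*,f^*)(\mu^*)=J(\mu^*,f^*)>0$. Hence $V_0$ cannot be replaced by $V$.
\item[(iii)] If $M<\|f^*\|_\U$, no admissible pair with positive density and control in $Q_M$ satisfies \eqref{foc}. Hence these identities do not describe minimization under an active bound.
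\end{itemize}

\paragraph{Concluding remarks.}
For a local minimizer satisfying \eqref{pos}, the optimality system follows from the formula \eqref{psi} for the multiplier, the competitors \eqref{comp}, and one differentiation under the integral sign. The nonlocal interaction costs only the term $-\eps\QF[\nu]$ in the perturbed control. The argument relies on dividing by the density and on varying the control freely. It therefore does not cover densities that vanish at positive times, or active control constraints. For the latter, an approach through the control-to-state map, as in \cite{AT}, is the natural one.

\begin{thebibliography}{99}

\bibitem{ACFK} G. Albi, Y.-P. Choi, M. Fornasier and D. Kalise, Mean field control hierarchy, \emph{Appl. Math. Optim.} 76 (2017), 93--135. Statements and numbering refer to arXiv:1608.01728 (August 2016).

\bibitem{AT} M. S. Aronna and F. Tr\"oltzsch, First and second order optimality conditions for the control of Fokker--Planck equations, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), article 15.

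\bibitem{BB} J.-D. Benamou and Y. Brenier, A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem, \emph{Numer. Math.} 84 (2000), 375--393.

\bibitem{BFY} A. Bensoussan, J. Frehse and P. Yam, \emph{Mean Field Games and Mean Field Type Control Theory}, Springer, 2013.

\bibitem{BC} A. Briani and P. Cardaliaguet, Stable solutions in potential mean field game systems, \emph{NoDEA Nonlinear Differential Equations Appl.} 25 (2018); arXiv:1612.01877.

\bibitem{CPV} J. A. Carrillo, E. A. Pimentel and V. K. Voskanyan, On a mean field optimal control problem, \emph{Nonlinear Anal.} 199 (2020); arXiv:1909.10596.

\bibitem{FG} A. Fleig and R. Guglielmi, Optimal control of the Fokker--Planck equation with space-dependent controls, \emph{J. Optim. Theory Appl.} 174 (2017), 408--427.

\bibitem{FS} M. Fornasier and F. Solombrino, Mean-field optimal control, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 1123--1152.

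\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. I, Springer, 1972.

\bibitem{Te} R. Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1977.

\end{thebibliography}
\end{document}
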